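\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Optimal reliability of underdamped stochastic engines\\
in a heat bath with periodic temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a harmonically trapped particle at low friction, the maximum mean power
available from a bath with periodic temperature $T(t)$ is proportional to the
variance of $\sqrt T$. We show that this value is the zero of an explicit
function which gives, at every positive power, the optimal exponent for the
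distribution of work over many periods. Below the maximum, it is the fastest
rate at which the probability of a shortfall can decay. Above the maximum, it
is the slowest rate at which the probability of success can decay. The bounds
hold for the full Langevin dynamics, at any friction and in any dimension, for
every nonconstant profile bounded away from zero and infinity. They cover all
cyclic, piecewise smooth, open-loop potentials, under mild growth and
confinement conditions and a thermal tail bound on the initial state. Both
exponents are approached by smooth periodic harmonic traps of sufficiently
large stiffness.
\end{abstract}

\maketitle

A cyclic machine that starts in equilibrium with a bath at constant
temperature $T$ cannot deliver work on average. The Jarzynski equality
sharpens this to a statement about single runs: work $w$ or more is delivered
with probability at most $e^{-w/T}$~\cite{Jarzynski}. (We set $k_B=1$.) When
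the temperature varies, positive power becomes available, and finite-time
thermodynamics asks for its largest mean value. For a microscopic engine the
mean leaves two questions open. How reliably can a smaller power be supplied,
and how often can a larger one be obtained by chance?

We answer both questions, on the exponential scale, for the model
\begin{equation}\label{eq:langevin}
\ud X_t=v_t\,\ud t,\qquad
m\,\ud v_t=-\nabla_xU(t,X_t)\,\ud t-\gamma v_t\,\ud t
+\sqrt{2\gamma T(t)}\,\ud B_t .
\end{equation}
Here $X_t,v_t\in\mR^d$ collect the positions and velocities of one or several
particles of mass $m$, the friction coefficient is $\gamma>0$, and $B_t$ is a
standard Brownian motion. The temperature has period $t_f$, and a bar will
denote the average over a period. The potential $U$, which may include
interactions, is the control. It is prescribed in advance, without measurement
feedback.

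The mean power of such engines is well studied. Harmonic traps were optimized
in the overdamped regime in~\cite{Schmiedl}, in linear response
in~\cite{Bauer}, and between two baths at low friction in~\cite{DKL}. For an
arbitrary periodic profile, Movilla Miangolarra, Fu, Taghvaei, Chen and
Georgiou~\cite{source} obtained the maximum
\begin{equation}\label{eq:Pstar}
\calP^*=\Gamma\Var(\sqrt T),\qquad
\Var(\sqrt T)=\overline T-\Big(\overline{\sqrt T}\Big)^2,\qquad
\Gamma=\frac{d\gamma}{m},
\end{equation}
for $d=1$, a harmonic trap, and the low friction approximation. Later work
treated overdamped engines with arbitrary profiles~\cite{Fu} and the control
of Brownian engines at general damping~\cite{ChenQuan}. An entropy inequality
of Dechant and Sasa~\cite[Eq.~(27)]{DechantSasa}, integrated over a period,
turns the integral constraint of~\cite{source} into an inequality that holds
for any potential. As an upper bound on the mean in a periodic state,
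\eqref{eq:Pstar} therefore extends to anharmonic traps.

Less is known about optimal fluctuations. Generating functions of work have
been computed for given protocols~\cite{Kwon,Holubec}, including the low
friction Curzon--Ahlborn cycle~\cite{ChenCA}, and uncertainty relations bound
the variance of steady-state engines~\cite{Pietzonka}. At constant temperature,
the probability of beating the second law has been optimized without a time
constraint~\cite{Cavina} and bounded in finite time~\cite{Miller}. Closest to
our questions are the recent results of~\cite{Arcos,Watanabe}, which express
the reliability of work extraction through R\'enyi divergences. They concern
work per copy of a given nonequilibrium state, rather than work per unit time
under a given dynamics. To our knowledge, the optimal exponents for
\eqref{eq:langevin} have not been determined, even for two temperatures and
harmonic traps.

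Let $0<T_c<T_h<\infty$ be the essential infimum and supremum of $T$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)=\frac12\left[1-\sqrt{(1-2\lambda\overline T)^2
+4\lambda\Big(\overline{\sqrt{T(1-\lambda T)}}\Big)^2}\,\right],\qquad
\calI(\calP)=\sup_{\lambda\le1/T_h}\big[\lambda\calP-\Gamma\Lambda(\lambda)\big].
\end{equation}
We call $\calI$ the reliability function. It is nonnegative and vanishes only
at $\calP^*$. Let $W_\tau$ be the work delivered during $\tau=nt_f$. Our main
result consists of the following three statements. They hold under the
regularity, confinement and tail conditions listed at the start of
Sec.~\ref{sec:energetics}.
\begin{itemize}
\item[(i)] If $\calP>\calP^*$, every admissible protocol satisfies
\[
\mP(W_\tau\ge\calP\tau)\le C\,e^{-\tau\calI(\calP)} .
\]
\item[(ii)] If $0<\calP<\calP^*$ and $n\ge n_0$, every admissible protocol
satisfies
\[
\mP(W_\tau\le\calP\tau)\ge e^{-\tau\calI(\calP)-C\sqrt\tau}.
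\]
\item[(iii)] Both exponents are optimal. Given $\calP$ and $\delta>0$, there
is a trap $U=\frac12q(t)|x|^2$, with $q$ smooth, positive and $t_f$-periodic,
such that for every admissible initial state and all large $n$,
\begin{align*}
\mP(W_\tau\ge\calP\tau)&\ge e^{-\tau(\calI(\calP)+\delta)}
&&\text{if }\calP>\calP^*,\\
\mP(W_\tau\le\calP\tau)&\le e^{-\tau(\calI(\calP)-\delta)}
&&\text{if }0<\calP<\calP^* .
\end{align*}
\end{itemize}
In (i) and (ii), $C$ and $n_0$ depend on $\calP$, $d$, $m$, $\gamma$, the
profile, and the initial potential and state. They do not depend on $n$ or on
the rest of the protocol, which need not be periodic. Formula~\eqref{eq:Pstar}
is the first Taylor coefficient of the answer, $\calP^*=\Gamma\Lambda'(0)$.

\section{Energetics and the reliability function}\label{sec:energetics}

The profile $T$ is only assumed to be measurable, with values in $[T_c,T_h]$.
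The energy of the system is $H_t=\frac12m|v|^2+U(t,x)$. We fix an initial
potential $U_0\ge0$ of class $C^2$, with $\int e^{-U_0/\theta}\ud x<\infty$ for
every $\theta>0$. An initial state is \emph{admissible} if it is independent
of the noise and has a density
\begin{equation}\label{eq:initial}
\rho_0\le C_0\,e^{-H_0/T_0}\qquad\text{for some }C_0>0,\quad 0<T_0<T_h .
\end{equation}
This prevents the initial state from acting as a hotter reservoir.

A protocol $U\ge0$ on $[0,\tau]$ is \emph{admissible} if
$U(0,\cdot)=U(\tau,\cdot)=U_0$ and $[0,\tau]$ splits into finitely many
intervals, on each of which $U$ extends to a $C^2$ function of $(t,x)$ up to
the endpoints, with $|\partial_tU|\le L(1+U)$ for some $L$. The last condition
excludes explosion, with or without the bath, by It\^o's formula for $H_t$. The
value of $L$ enters none of our bounds. The delivered work is~\cite{Sekimoto}
\[
W_\tau=-\int_0^\tau\partial_tU(t,X_t)\,\ud t ,
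\]
where a jump of $U$ contributes the drop in potential energy at the current
position.

After the change of variables $t\to\gamma t/m$, $x\to\gamma x/\sqrt m$,
$v\to\sqrt m\,v$, we may take $m=\gamma=1$ in all proofs. Then $\Gamma=d$. We
write
\[
\calP=d\,p,\qquad \calI(\calP)=d\,I(p),\qquad
I(p)=\sup_{\lambda\le1/T_h}[\lambda p-\Lambda(\lambda)],\qquad V=\Var(\sqrt T),
\]
and abbreviate
\[
N=1-2\lambda\overline T,\qquad M=\overline{\sqrt{T(1-\lambda T)}},\qquad
D=N^2+4\lambda M^2,
\]
so that $\Lambda=\frac12(1-\sqrt D)$.

The function $\Lambda$ arises by comparing the bath with a constant temperature
$\theta\in[T_c,T_h]$. For $\lambda\le1/T_h$ set
\begin{equation}\label{eq:g}
g_\lambda(T,\theta)=\lambda\Big(\sqrt{T(1-\lambda\theta)}
-\sqrt{\theta(1-\lambda T)}\Big)^2 .
\end{equation}
If $\lambda>0$, write $\lambda T=\sin^2\phi$ and $\lambda\theta=\sin^2\psi$,
with angles in $(0,\pi/2]$. Then $g_\lambda=\sin^2(\phi-\psi)$ and
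\[
\overline{e^{2i\phi}}=N+2i\sqrt\lambda\,M=\sqrt D\,e^{2i\psi_*},\qquad
\overline{g_\lambda(T,\theta)}=\tfrac12\big[1-\sqrt D\cos2(\psi-\psi_*)\big].
\]
If $\lambda<0$, write $-\lambda T=\sinh^2\phi$ and $-\lambda\theta=\sinh^2\psi$,
with $\phi,\psi>0$. Then $g_\lambda=-\sinh^2(\phi-\psi)$ and
\[
\overline{e^{\pm2\phi}}=N\pm2\sqrt{-\lambda}\,M=\sqrt D\,e^{\pm2\psi_*},\qquad
\overline{g_\lambda(T,\theta)}=\tfrac12\big[1-\sqrt D\cosh2(\psi-\psi_*)\big].
\]
In both cases $D>0$, and $\psi_*$ lies strictly between the extreme values of
$\phi$, because $T$ is not constant. The choice $\psi=\psi_*$ thus defines a
temperature $\theta_\lambda\in(T_c,T_h)$ with
\begin{equation}\label{eq:theta}
1-2\lambda\theta_\lambda=\frac N{\sqrt D},\qquad
\sqrt{\theta_\lambda(1-\lambda\theta_\lambda)}=\frac M{\sqrt D}.
\end{equation}
It minimizes $\overline{g_\lambda(T,\theta)}/\lambda$ over $\theta$, and
\begin{equation}\label{eq:envelope}
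\Lambda(\lambda)=\overline{g_\lambda(T,\theta_\lambda)},\qquad
\Lambda'(\lambda)=\overline{(\partial_\lambda g_\lambda)(T,\theta_\lambda)} .
\end{equation}
The second identity, for $0\ne\lambda<1/T_h$, follows from stationarity in
$\theta$.

Next we establish convexity. Let $y_-\le y_+$ be the numbers $1/T$ and
$1/\theta$ in increasing order. The Stieltjes transform of the semicircle,
\[
\frac2\pi\int_{y_-}^{y_+}\frac{\sqrt{(y-y_-)(y_+-y)}}{y-\lambda}\,\ud y
=\Big(\sqrt{y_+-\lambda}-\sqrt{y_--\lambda}\Big)^2,
\]
gives
\begin{equation}\label{eq:stieltjes}
g_\lambda(T,\theta)=\int_{y_-}^{y_+}\frac{\lambda}{1-\lambda/y}\,\varpi(\ud y),
\qquad
\varpi(\ud y)=\frac{2T\theta}{\pi y}\sqrt{(y-y_-)(y_+-y)}\,\ud y .
\end{equation}
The measure $\varpi$ has mass $(\sqrt T-\sqrt\theta)^2$. Hence $g_\lambda$ is
increasing and convex in $\lambda$, strictly so if $T\ne\theta$. The angular
formulas also give
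\[
D=1-\frac2{t_f^2}\int_0^{t_f}\!\!\int_0^{t_f}
g_\lambda\big(T(t),T(t')\big)\,\ud t\,\ud t' .
\]
Since $x\mapsto\frac12(1-\sqrt{1-2x})$ is increasing and convex, $\Lambda$ is
strictly increasing and strictly convex. It is continuous up to $1/T_h$ and
smooth below it, with $\Lambda(0)=0$ and $\Lambda'(0)=V$. As
$\lambda\to-\infty$ we have $e^{2\phi}\sim4|\lambda|T$, so
\begin{equation}\label{eq:minusinf}
D=\overline{e^{2\phi}}\;\,\overline{e^{-2\phi}}\longrightarrow
\overline T\;\,\overline{T^{-1}} .
\end{equation}
Thus $\Lambda$ is bounded below and $\Lambda'\to0$.

It follows that $I$ is finite, convex and continuous on $[0,\infty)$, and
vanishes only at $V$. Put $p_+=\lim_{\lambda\uparrow1/T_h}\Lambda'(\lambda)$,
which may be infinite. For $0<p<p_+$, the supremum defining $I(p)$ is attained
where $\Lambda'(\lambda)=p$, and $\lambda$ has the sign of $p-V$. For
$p\ge p_+$ it is attained at $\lambda=1/T_h$.

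\section{Analysis of the work distribution}\label{sec:functional}

Both bounds come from functionals that the potential cannot change. We add a
coordinate $w$ that records the delivered work, and compare the joint density
of $(x,v,w)$ with a reference density. This is the pattern of binary hypothesis
testing~\cite{Hoeffding,HanKobayashi}, which is also used in~\cite{Watanabe}.
The main task is to control how fast the bath can separate the two densities.

Fix $\theta\in[T_c,T_h]$ and let
\begin{equation}\label{eq:reference}
\mu_t(x,v,w)=\frac1{\theta Z_\theta}\,e^{-(H_t(x,v)+w)/\theta},\qquad
Z_\theta=\int e^{-H_0/\theta}\,\ud x\,\ud v .
\end{equation}
This density has infinite mass. However, since $H_\tau=H_0$, the region where
the work coordinate exceeds a given level $w$ has $\mu_\tau$-mass
$e^{-w/\theta}$. We start the work coordinate from an independent exponential
variable $w_0>0$ of mean $\theta$. The initial joint density is then
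$\rho_0(x,v)\,\theta^{-1}e^{-w/\theta}\mathbf 1_{w>0}$.

To avoid regularity questions for a degenerate Fokker--Planck equation, we
split the dynamics. Take a partition of $[0,\tau]$ that contains the break
points of $U$. On each interval $[t_i,t_{i+1}]$, first run the mechanical flow
\[
\dot x=v,\qquad\dot v=-\nabla_xU,\qquad\dot w=-\partial_tU .
\]
Then run the bath, $\ud v=-v\,\ud t+\sqrt{2T}\,\ud B$, over the same interval
with $x$ and $w$ frozen. A jump of $U$ shifts $w$ and counts as a mechanical
step. Let $\hat w$ be the final work coordinate.

Subtracting the continuous process $\int_0^te^{t'-t}\sqrt{2T(t')}\,\ud B_{t'}$
from $v$ turns \eqref{eq:langevin}, path by path, into an ordinary differential
equation that is locally Lipschitz in the state. It turns the split dynamics
into the Euler scheme for that equation, up to a local error $o(t_{i+1}-t_i)$
uniform on bounded sets. Therefore $\hat w\to w_0+W_\tau$ almost surely as the
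mesh tends to zero. Since $w_0>0$,
\begin{equation}\label{eq:limit}
\mP(W_\tau\ge w)\le\liminf\mP(\hat w>w),\qquad
\mP(W_\tau\le w)\ge\limsup\mP(\hat w\le w).
\end{equation}
It suffices to prove bounds for the split dynamics that do not depend on the
partition.

Let $\rho$ be the joint density of the split dynamics at a partition time $t$.
For a function $F(t,z)\ge0$ with $F(t,-\infty)=0$, put
\[
\calF(t)=\int F\big(t,\log(\rho/\mu_t)\big)\,\mu_t\,\ud x\,\ud v\,\ud w .
\]
A mechanical step is a bijection that preserves volume and $H_t+w$. It carries
$\mu_{t_i}$ to $\mu_{t_{i+1}}$, so it leaves the integral unchanged when the
first argument of $F$ is held fixed. We advance that argument during the bath
step.

The bath step acts separately for each $(x,w)$. As a function of $v$, the
reference is $\mu=\text{const}\cdot e^{-|v|^2/2\theta}$, and the density $f$
obeys $\partial_tf=\nabla\cdot(vf+T\nabla f)$. Set
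\[
z=\log(f/\mu),\qquad r=T(t)/\theta,\qquad A=F_z-F_{zz}.
\]
Since $vf+T\nabla f=f\,[T\nabla z-(r-1)v]$, integration by parts gives
\[
\frac{\ud}{\ud t}\int F\mu\,\ud v
=\int\Big[F_t+A\big(T|\nabla z|^2-(r-1)\,v\cdot\nabla z\big)\Big]\mu\,\ud v .
\]
For a function $\chi(t,z)$ we also have
\[
0=\int\nabla\cdot(v\chi\mu)\,\ud v
=\int\Big[d\,\chi+\chi_z\,v\cdot\nabla z-\chi|v|^2/\theta\Big]\mu\,\ud v .
\]
Subtract the second identity from the first, with $\chi=(r-1)^2y^2A$ and
$y(t,z)>0$ still to be chosen. When $A\neq0$, the result is
\begin{equation}\label{eq:key}
\frac{\ud}{\ud t}\int F\mu\,\ud v=\int\big(F_t-d\,\chi+AQ\big)\,\mu\,\ud v ,
\end{equation}
where
\[
Q=T|\nabla z|^2-(r-1)\beta\,v\cdot\nabla z+(r-1)^2y^2\frac{|v|^2}\theta,\qquad
\beta=1+(r-1)\frac{\partial_z(y^2A)}A .
\]
By its discriminant,
\begin{equation}\label{eq:discriminant}
Q\ge0\qquad\text{whenever}\qquad|\beta|\le2\sqrt r\,y .
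\end{equation}

We will use two functions $F$, and the following argument justifies the
calculation for both. Each is increasing in $z$, and $F_t$, $F_z$, $A$, $\chi$,
$\chi_z$ are bounded by multiples of $F$. Each satisfies
$F\mu\le C(fe^{\ell|v|^2/2})^\alpha$ for some $\alpha\ge1$ and
$0\le\ell\le1/T_h$. Suppose first that $f$ is nonzero, bounded and compactly
supported at time $t_i$. Later it is a mixture of Gaussians with bounded means
and a common variance, which is at most $(1-e^{-2(t_{i+1}-t_i)})T_h$. Thus
$f\le Ce^{-|v|^2/2T'}$ throughout the step, for some $T'<T_h$, and $F\mu$ has a
uniform Gaussian bound. Away from $t_i$, the derivatives $\nabla z$,
$\nabla^2z$ and $\partial_tz$ grow at most polynomially in $v$. So
$\int F\mu\,\ud v$ is locally Lipschitz for $t>t_i$, and \eqref{eq:key} holds
for almost every $t$. The integral is continuous at $t_i$ by dominated
convergence. An inequality between its values at $t_i$ and $t_{i+1}$ then
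extends to every integrable $f\ge0$ by monotone convergence, and can be
integrated over $(x,w)$.

Finally, we record the choice of $y$ suited to $F\propto e^{\alpha z}$. For
$\alpha>0$ with $\ell=(1-1/\alpha)/\theta\le1/T_h$, define
\[
s=\sqrt{r-\alpha(r-1)}=\sqrt{\alpha(1-\ell T)},\qquad
y_0=\frac1{\sqrt r+s},\qquad
\kappa=\alpha(1-\alpha)(r-1)^2y_0^2 .
\]
From $\alpha(r-1)y_0=\sqrt r-s$ we obtain
\begin{equation}\label{eq:y0}
1+\alpha(r-1)y_0^2=2\sqrt r\,y_0,\qquad
\kappa=\frac{1-\alpha}\alpha(\sqrt r-s)^2=-\alpha\,g_\ell(T,\theta).
\end{equation}

\section{Analysis of power above the maximum}\label{sec:above}

Let $0<\lambda\le1/T_h$, $\theta=\theta_\lambda$, and
$\alpha=1/(1-\lambda\theta)>1$, so that $\ell=\lambda$. As in the theory of
hypercontractivity~\cite{Gross}, we follow an $L^\alpha$ norm along the
diffusion. Take
\[
F(t,z)=\exp\Big(\alpha z-\alpha d\int_0^tg_\lambda(T(t'),\theta)\,\ud t'\Big),
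\qquad y=y_0 .
\]
Then $A=\alpha(1-\alpha)F<0$ and $\chi=\kappa F$. By \eqref{eq:y0},
$\beta=2\sqrt r\,y$ and $F_t=d\,\chi$. Equations~\eqref{eq:key} and
\eqref{eq:discriminant} show that $\calF$ does not increase. In view of
\eqref{eq:envelope}, the final density satisfies
\[
\Big(\int(\rho/\mu_\tau)^\alpha\mu_\tau\Big)^{1/\alpha}
\le C\,e^{d\tau\Lambda(\lambda)},\qquad
C^\alpha=Z_\theta^{\alpha-1}\int\big(\rho_0e^{\lambda H_0}\big)^\alpha\ud x\,\ud v .
\]
The constant is finite by \eqref{eq:initial}. H\"older's inequality bounds
$\mP(\hat w>w)$ by this norm times $(e^{-w/\theta})^{1-1/\alpha}=e^{-\lambda w}$.
By \eqref{eq:limit},
\begin{equation}\label{eq:chernoff}
\mP(W_\tau\ge w)\le C\,e^{d\tau\Lambda(\lambda)-\lambda w}
\qquad\text{for all }w\in\mR .
\end{equation}
For $\calP>\calP^*$, take $w=\calP\tau$ and the maximizing $\lambda$ in
\eqref{eq:Lambda}. This proves (i):
\begin{equation}\label{eq:boxabove}
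\boxed{\;\mP(W_\tau\ge\calP\tau)\le C\,e^{-\tau\calI(\calP)}\;}
\end{equation}

Integrating \eqref{eq:chernoff} gives
$\limsup\mE W_\tau/\tau\le d\Lambda(\lambda)/\lambda$, and $\lambda\downarrow0$
returns the bound $\calP^*$ on the mean. If \eqref{eq:initial} holds only with
$T_0\ge T_h$, the same proof still gives \eqref{eq:chernoff} for
$0<\lambda<1/T_0$.

\section{Analysis of maximum reliability at fixed power}\label{sec:below}

We now show that every engine falls short with a certain minimal probability.
A lower bound on $\mE e^{\lambda W_\tau}$ for $\lambda<0$ would not suffice,
because extremely rare and very large losses could dominate that expectation.
We therefore let the order $\alpha$ depend on $z$, passing slowly from $1$ to
$0$. This choice was suggested by Blackwell's approachability
argument~\cite{Blackwell}, in which the supporting half-space is adapted to the
current position.

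Fix $0<p<V$. Let $\lambda<0$ solve $\Lambda'(\lambda)=p$, and take
$\theta=\theta_\lambda$. For small $\varepsilon>0$ define
\begin{equation}\label{eq:softmin}
F(t,z)=e^{a(t)}\Big(1+e^{-\varepsilon(z-b(t))}\Big)^{-1/\varepsilon},
\end{equation}
where $a$ and $b$ are Lipschitz functions, chosen below, with $a(0)=b(0)=0$.
This is a smoothed minimum:
\begin{equation}\label{eq:sandwich}
2^{-1/\varepsilon}\min\{e^{z-b},1\}\le e^{-a}F\le\min\{e^{z-b},1\}.
\end{equation}
Its local order is $\alpha=F_z/F=(1+e^{\varepsilon(z-b)})^{-1}\in(0,1)$, and
\[
\alpha_z=-\varepsilon\alpha(1-\alpha),\qquad
A=(1+\varepsilon)\alpha(1-\alpha)F>0,\qquad
\frac{A_z}A=\alpha-\varepsilon(1-2\alpha),\qquad
F_t=(\dot a-\alpha\dot b)F .
\]

We first arrange that $Q\ge0$. Take $y=y_0(\alpha,r)+K\varepsilon$ with a
constant $K>0$. Then
\[
\beta=1+\alpha(r-1)y^2+R,\qquad
R=-\varepsilon(r-1)\big[(1-2\alpha)y^2+2\alpha(1-\alpha)\,y\,\partial_\alpha y_0\big].
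\]
On the compact set $0\le\alpha\le1$, $T_c/T_h\le r\le T_h/T_c$, we have
$s^2=(1-\alpha)r+\alpha\ge T_c/T_h$, so $y_0$ is smooth and positive there.
Hence $|R|\le C_1\varepsilon$ whenever $K\varepsilon\le1$, with $C_1>0$
depending only on $T_h/T_c$. By \eqref{eq:y0},
\[
2\sqrt r\,y-\beta=2sK\varepsilon-\alpha(r-1)K^2\varepsilon^2-R .
\]
Choose $K=C_1\sqrt{T_h/T_c}$. The right side is then at least
$C_1\varepsilon-O(\varepsilon^2)$, while $\beta=2\sqrt r\,y_0+O(\varepsilon)$.
Consequently there are $\varepsilon_0$ and $C_2$, depending only on $T_h/T_c$,
such that for $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{eq:chi}
0<\beta\le2\sqrt r\,y,\qquad
\chi=(1+\varepsilon)\alpha(1-\alpha)(r-1)^2y^2F\le(\kappa+C_2\varepsilon)F .
\end{equation}

Next we arrange that $F_t\ge d\,\chi$. Write $g$ and $g'$ for
$g_\lambda(T(t),\theta)$ and its partial derivative in $\lambda$. Convexity
gives $g_\ell\ge g+(\ell-\lambda)g'$. With \eqref{eq:y0} and
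$\alpha\ell=(\alpha-1)/\theta$, this becomes
\[
\kappa\le(1-\alpha)\frac{g'}\theta+\alpha(\lambda g'-g)
\qquad\text{for all }\alpha\in(0,1).
\]
The right side is affine in $\alpha$, as is $F_t/F$. We match them by setting
\[
\dot a=d\Big(\frac{g'}\theta+C_2\varepsilon\Big),\qquad
\dot a-\dot b=d\big(\lambda g'-g+C_2\varepsilon\big).
\]
By \eqref{eq:key}, \eqref{eq:discriminant} and \eqref{eq:chi}, $\calF$ does not
decrease. By \eqref{eq:envelope},
\begin{equation}\label{eq:ab}
a(\tau)=d\tau\Big(\frac p\theta+C_2\varepsilon\Big),\qquad
a(\tau)-b(\tau)=d\tau\big(I(p)+C_2\varepsilon\big).
\end{equation}

It remains to compare the two ends. By \eqref{eq:sandwich},
$\calF(0)\ge c_02^{-1/\varepsilon}$, where
\[
c_0=\int\min\big\{\rho_0,\;e^{-H_0/T_c}/Z_{T_h}\big\}\,\ud x\,\ud v>0
\]
does not depend on $\theta$. At time $\tau$, bound $F\mu_\tau$ by
$e^{a-b}\rho$ where the work coordinate is at most $w$, and by $e^a\mu_\tau$
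elsewhere. This gives
\[
c_02^{-1/\varepsilon}\le\calF(\tau)
\le e^{a(\tau)-b(\tau)}\,\mP(\hat w\le w)+e^{a(\tau)-w/\theta}.
\]
For $w=\theta[a(\tau)+\varepsilon^{-1}\log2+\log(2/c_0)]$, the last term is
half of the left side. Take $\varepsilon=\tau^{-1/2}$, and use
\eqref{eq:limit} and \eqref{eq:ab}. For $\tau\ge\varepsilon_0^{-2}$ we obtain
\[
\mP\big(W_\tau\le d\tau p+C_3\sqrt\tau\big)\ge e^{-d\tau I(p)-C_3\sqrt\tau},
\]
with $C_3$ independent of the protocol and of $p\in(0,V)$. For large $\tau$ we
may replace $p$ by $p-C_3/(d\sqrt\tau)$. Since the convex function $I$ is
locally Lipschitz on $(0,\infty)$, this proves (ii):
\begin{equation}\label{eq:boxbelow}
\boxed{\;\mP(W_\tau\le\calP\tau)\ge e^{-\tau\calI(\calP)-C\sqrt\tau}\;}
\end{equation}

Reliability therefore remains limited however little power is demanded. By
\eqref{eq:minusinf}, no engine supplies a positive power with a failure
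exponent larger than
\begin{equation}\label{eq:zero}
\calI(0)=\frac\Gamma2\Big(\sqrt{\overline T\;\,\overline{T^{-1}}}-1\Big).
\end{equation}

\section{Analysis of optimal protocols}\label{sec:protocols}

We turn to (iii). Consider a harmonic trap with $q=\omega^2$ and expansion
rate $u=-\dot\omega/\omega$. The $d$ coordinates obey the same equation with
independent noises, so we describe one of them. Let
\[
\varphi(t)=\int_0^t\omega\,\ud t',\qquad
\mathbf e_1=(\cos\varphi,\sin\varphi)^{\!\top},\qquad
\mathbf e_2=(-\sin\varphi,\cos\varphi)^{\!\top},\qquad
\Pi_j=\mathbf e_j\mathbf e_j^{\top}.
\]
The vector $\zeta=\omega X\mathbf e_1+v\,\mathbf e_2$ satisfies exactly
\begin{equation}\label{eq:rotating}
\ud\zeta=-G\zeta\,\ud t+\sqrt{2T}\,\mathbf e_2\,\ud B,\qquad G=u\Pi_1+\Pi_2 .
\end{equation}
The energy of the coordinate is $\frac12|\zeta|^2$, and it delivers work at the
rate $u\,\zeta^{\top}\Pi_1\zeta$.

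To any bounded periodic $u$ with $\overline u=0$ we associate a sequence of
smooth traps. Let $u_k$ be mollifications of $u$. They have zero mean, are
uniformly bounded, and converge to $u$ in $L^1$. Set
$\omega_k=\Omega_k\exp(-\int_0^tu_k)$, with $\Omega_k$ fixed by
$\varphi_k(t_f)=2\pi k$. Then $q_k=\omega_k^2$ is smooth, positive and periodic,
and \eqref{eq:rotating} has periodic coefficients. Integration by parts gives
$\int_0^te^{2i\varphi_k}\ud t'=O(1/k)$ on $[0,t_f]$. Therefore, in the weak-$*$
topology of $L^\infty(0,t_f)$,
\begin{equation}\label{eq:weak}
u_k\Pi_1\rightharpoonup\tfrac12u\,\Id,\qquad
\Pi_2\rightharpoonup\tfrac12\Id .
\end{equation}

We use the following standard form of averaging. Suppose that
$\dot Y_k=\sum_jc_{jk}(t)P_j(Y_k)$, with finitely many polynomial maps $P_j$,
that $c_{jk}\rightharpoonup c_j$ weak-$*$, and that the data at one endpoint
converge. If the limiting solution $Y$ exists on $[0,t_f]$, then so does $Y_k$
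for large $k$, and $Y_k\to Y$ uniformly. Indeed, the integrals
$\int_0^t(c_{jk}-c_j)P_j(Y)\,\ud t'$ are uniformly Lipschitz and tend to zero
pointwise, hence uniformly. Gronwall's inequality in a neighborhood of $Y$
gives the claim.

Both constructions start from the same function. For $0\ne\lambda<1/T_h$ and
$\theta=\theta_\lambda$, let
\[
h_*(t)=\sqrt{\frac{\theta\,(1-\lambda T(t))}{T(t)\,(1-\lambda\theta)}} .
\]
By \eqref{eq:theta},
\begin{equation}\label{eq:hmoments}
\overline{Th_*}=\theta\sqrt D,\qquad
\overline{(1-\lambda T)/h_*}=(1-\lambda\theta)\sqrt D,\qquad
\lambda\,\overline{T(1-h_*)}=\Lambda(\lambda).
\end{equation}

\medskip\noindent\emph{Power below the maximum.}
Let $0<p<V$, let $\lambda<0$ solve $\Lambda'(\lambda)=p$, and take
$0<\delta<|\Lambda(\lambda)|$. As in~\cite{Kwon,ChenCA}, the generating function
is governed by a Riccati equation. If a symmetric matrix $S$ solves
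\begin{equation}\label{eq:riccati}
\dot S=GS+SG-2T\,S\Pi_2S-2\lambda u\Pi_1 ,
\end{equation}
then It\^o's formula shows that, for one coordinate,
\begin{equation}\label{eq:supermart}
\exp\Big(\lambda W_t+\tfrac12\zeta^{\top}S\zeta
-\int_0^tT\tr(\Pi_2S)\,\ud t'\Big)
\end{equation}
is a positive local martingale. Given the initial state, it is thus a
supermartingale. In the limit \eqref{eq:weak}, equation~\eqref{eq:riccati} has
solutions $S=\sigma\,\Id$ with
\begin{equation}\label{eq:scalar}
\dot\sigma=(u+1)\sigma-T\sigma^2-\lambda u .
\end{equation}
For a smooth positive periodic $h$, the function $\sigma=\lambda(1-h)$ solves
\eqref{eq:scalar} if we define
\begin{equation}\label{eq:u}
u=\frac{\dot h}h+\frac{1-\lambda T}h-\lambda Th-(1-2\lambda T).
\end{equation}
This rate has mean $J(h)=\overline{(1-\lambda T)/h-\lambda Th}-N$.

We need $J(h)=0$ for the trap to be periodic. We also impose $h(0)=1$, which
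controls the contribution of the first and last periods. By \eqref{eq:theta}
and \eqref{eq:hmoments}, $c\mapsto J(ch_*)$ vanishes at $c=1$ with derivative
$-\sqrt D\ne0$. Let $h_j$ be mollifications of $h_*$. Let $0\le\eta_j\le1$ be
smooth periodic cutoffs with $\eta_j(0)=0$ and $\eta_j\to1$ almost everywhere.
By dominated convergence, $J((ch_j)^{\eta_j})\to J(ch_*)$ for each $c>0$. The
intermediate value theorem gives $c_j\to1$ with $J((c_jh_j)^{\eta_j})=0$. For
large $j$, the function $h=(c_jh_j)^{\eta_j}$ therefore yields
\[
\overline u=0,\qquad\sigma(0)=\sigma(t_f)=0,\qquad
\overline{T\sigma}<\Lambda(\lambda)+\delta<0 .
\]

Fix this $u$. The backward period map $\sigma(t_f)\mapsto\sigma(0)$ of
\eqref{eq:scalar} fixes $0$, where its derivative is
$\exp[-t_f(1-2\overline{T\sigma})]<1$. For a small $\sigma_0\in(0,1/T_h)$, the
solution with terminal value $\sigma_0$ thus has $\sigma(0)<\sigma_0$, and still
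has $\overline{T\sigma}<\Lambda(\lambda)+\delta$. By averaging, for the trap
$q_k$ with $k$ large, the solution of \eqref{eq:riccati} with
$S(t_f)=\sigma_0\Id$ exists on $[0,t_f]$ and satisfies
\[
S(0)<\sigma_0\Id,\qquad\overline{T\tr(\Pi_2S)}<\Lambda(\lambda)+\delta .
\]
Applying \eqref{eq:supermart} to all $d$ coordinates gives
\[
\mE\big[e^{\lambda W_{t_f}+\sigma_0H_{t_f}}\,\big|\,X_0,v_0\big]
\le e^{d\,t_f(\Lambda(\lambda)+\delta)}\,e^{\sigma_0H_0}.
\]
We iterate over $n$ periods and use $H_\tau\ge0$, to find
$\mE e^{\lambda W_\tau}\le e^{d\tau(\Lambda(\lambda)+\delta)}\,\mE e^{\sigma_0H_0}$.
The last factor is finite by \eqref{eq:initial}. Markov's inequality yields
\[
\mP(W_\tau\le d\tau p)\le C\,e^{-d\tau(I(p)-\delta)} .
\]
Since $\delta$ is arbitrary, this proves (iii) for $\calP<\calP^*$.

\medskip\noindent\emph{Power above the maximum.}
Here we use the usual change of measure for large deviation lower
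bounds~\cite{DZ}. Consider bounded periodic functions $\calE$ and $\nu$, with
$\calE$ bounded below by a positive constant. Call the pair \emph{balanced} if
$\overline{T/\calE+\nu}=1$, and define its power and cost by
\[
\mathsf P=\overline{T-(1-\nu)\calE},\qquad
\mathsf K=\overline{\nu^2\calE/(4T)} .
\]
We claim that, for every balanced pair and $\delta>0$, some smooth periodic
trap satisfies, for all large $n$,
\begin{equation}\label{eq:tilt}
\mP\big(W_\tau\ge d\tau(\mathsf P-\delta)\big)
\ge\tfrac12\,e^{-d\tau(\mathsf K+\delta)} .
\end{equation}

We may assume that $\calE$ is smooth. Indeed, mollifying it and restoring the
balance by adding a constant to $\nu$ changes $\mathsf P$ and $\mathsf K$
arbitrarily little. The rate
\[
u=T/\calE+\nu-1-\dot\calE/\calE
\]
has zero mean; let $q_k$ be its traps. Let $\widetilde\mP$ be the law of the
process with friction $1-\nu(t)$ and unchanged noise intensity. It obeys
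\eqref{eq:rotating} with $G=u_k\Pi_1+(1-\nu)\Pi_2$ and a Brownian motion
$\widetilde B$.

By averaging, the period map of $\dot\zeta=-G\zeta$ tends to
$\exp(-\frac12t_f\overline{T/\calE})\,\Id$. It is therefore a strict contraction
for large $k$. The covariance equation
$\dot\Sigma=-G\Sigma-\Sigma G+2T\Pi_2$ then has a unique periodic solution
$\Sigma_k$. The limiting equation is $\dot\Sigma=-(u+1-\nu)\Sigma+T\,\Id$, with
periodic solution $\calE\,\Id$. The affine period maps converge, and so do
their fixed points. Hence $\Sigma_k\to\calE\,\Id$ uniformly.

For fixed large $k$, the process $\zeta$ under $\widetilde\mP$ is an
exponentially decaying transient plus a centered Gaussian process with
exponentially decaying correlations. By Wick's formula, time averages of
bounded periodic quadratic forms in the Gaussian part have variance $O(1/n)$.
As $n\to\infty$, it follows that, in $\widetilde\mP$-probability,
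\[
\frac{W_\tau}{d\,\tau}\to\overline{u_k\tr(\Pi_1\Sigma_k)},\qquad
\frac1{d\,\tau}\int_0^\tau\frac{\nu^2|v|^2}{4T}\,\ud t
\to\overline{\nu^2\tr(\Pi_2\Sigma_k)/(4T)} .
\]
As $k\to\infty$, these limits tend to $\overline{u\calE}=\mathsf P$ and to
$\mathsf K$. Fix $k$ so that both errors are below $\delta/2$. The two linear
diffusions have equivalent laws, and Girsanov's formula gives
\[
\log\frac{\ud\widetilde\mP}{\ud\mP}
=\int_0^\tau\frac{\nu\,v}{\sqrt{2T}}\cdot\ud\widetilde B
+\int_0^\tau\frac{\nu^2|v|^2}{4T}\,\ud t .
\]
The stochastic integral has variance $O(\tau)$. For large $n$, with
$\widetilde\mP$-probability at least $\frac12$, we thus have both
$W_\tau\ge d\tau(\mathsf P-\delta)$ and
$\log(\ud\widetilde\mP/\ud\mP)\le d\tau(\mathsf K+\delta)$. This proves
\eqref{eq:tilt}.

It remains to choose the pair. For $0<\lambda<1/T_h$, take
\[
\calE=\frac\theta{h_*}=\frac M{\sqrt D}\sqrt{\frac T{1-\lambda T}},\qquad
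\nu=2\lambda T(1-h_*).
\]
By \eqref{eq:hmoments}, $\overline{T/\calE}=\sqrt D$ and
$\overline\nu=1-\sqrt D$, so the pair is balanced. Using \eqref{eq:theta},
\eqref{eq:hmoments} and
$M+2\lambda M'=\overline{(1-2\lambda T)\sqrt{T/(1-\lambda T)}}$, we find
\begin{align*}
\mathsf P&=(1-2\lambda\theta)\overline T-\overline{(1-2\lambda T)\calE}
=\frac{N\overline T-M(M+2\lambda M')}{\sqrt D}=\Lambda'(\lambda),\\
\lambda\mathsf P-\mathsf K
&=\lambda\Big[\overline T-\overline{(1-\lambda T)\calE}
-\lambda\theta\,\overline{Th_*}\Big]
=\lambda\big(\overline T-\theta\sqrt D\big)=\Lambda(\lambda).
\end{align*}
So every $p\in(V,p_+)$ is the power of a balanced pair of cost $I(p)$.

If $p_+$ is finite and $p\ge p_+$, we add a short burst near the highest
temperature. Start from the pair above and fix $T'\in(T_c,T_h)$. On a subset of
$\{T>T'\}$ that occupies a fraction $\epsilon$ of the period, replace
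$(\calE,\nu)$ by $((p-\Lambda'(\lambda))/\epsilon,\,2)$. Restore the balance by
an $O(\epsilon)$ shift of $\nu$ elsewhere. As $\epsilon\to0$, the power tends to
$p$, and the upper limit of the cost is at most
\[
\lambda\Lambda'(\lambda)-\Lambda(\lambda)+\frac{p-\Lambda'(\lambda)}{T'} .
\]
As $T'\uparrow T_h$ and $\lambda\uparrow1/T_h$, this tends to
$p/T_h-\Lambda(1/T_h)=I(p)$.

We finally apply \eqref{eq:tilt} at a power slightly above the target and use
the continuity of $I$. This completes the proof of (iii). Together with
\eqref{eq:boxabove} and \eqref{eq:boxbelow}, it gives
\begin{equation}\label{eq:boxsharp}
\boxed{\;
\begin{aligned}
\sup\;\liminf_{n\to\infty}\,-\frac1\tau\log\mP(W_\tau\le\calP\tau)
&=\calI(\calP),&&0<\calP<\calP^*,\\
\inf\;\limsup_{n\to\infty}\,-\frac1\tau\log\mP(W_\tau\ge\calP\tau)
&=\calI(\calP),&&\calP>\calP^* .
\end{aligned}\;}
\end{equation}
The supremum and infimum run over the initial potential, the admissible initial
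state, and a choice of admissible protocol for each $n$. They are unchanged if
only smooth periodic harmonic traps are allowed.

For $0<p<p_+$, both constructions regularize the same protocol, obtained by
putting $h=h_*$ in \eqref{eq:u}. In the original units, and with
$\Gamma\Lambda'(\lambda)=\calP$, it reads
\begin{equation}\label{eq:protocol}
q(t)\propto\frac{T(t)}{1-\lambda T(t)}
\exp\left(\frac{2\gamma}m\int_0^t\Big[1-2\lambda T
-\frac NM\sqrt{T(1-\lambda T)}\Big]\ud t'\right),
\end{equation}
with a large constant of proportionality. At $\lambda=0$ this is the maximum
power protocol of~\cite{source}. Negative $\lambda$ reduces the change of
stiffness across a jump in temperature, and positive $\lambda$ amplifies it.

\section{Example: Carnot and sinusoidal temperature profiles}

Suppose that the bath spends half of each period at $T_h$ and half at $T_c$.
With $T_g=\sqrt{T_hT_c}$, the angular formulas of Sec.~\ref{sec:energetics} give
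\[
\Lambda(\lambda)=\tfrac12\Big[1-\lambda T_g
-\sqrt{(1-\lambda T_h)(1-\lambda T_c)}\Big].
\]
Put $z_*=\frac12\log(T_h/T_c)$ and $p=T_g\sinh^2(z/2)$ with $z>0$. Parametrize
$\lambda T_g=\cosh z_*-\sinh z_*\cosh\xi$ by $\xi\ge0$. Then
\[
2\big[\lambda p-\Lambda(\lambda)\big]
=\cosh z\cosh z_*-1-\sinh z_*\,(\cosh z\cosh\xi-\sinh\xi).
\]
The minimum of the last parenthesis is $\sinh z$, and therefore
\begin{equation}\label{eq:carnot}
\calI(\calP)=\Gamma\sinh^2\!\left(\operatorname{arsinh}
\sqrt{\frac{\calP}{\Gamma\sqrt{T_hT_c}}}-\frac14\log\frac{T_h}{T_c}\right).
\end{equation}
Its zero is the known value
$\calP^*=\frac\Gamma4(\sqrt{T_h}-\sqrt{T_c})^2$~\cite{DKL,source}. The next
coefficient, $\Gamma\Lambda''(0)=\frac\Gamma8(T_h-T_c)^2$, agrees for $d=1$ with
the variance of work per unit time that follows from~\cite[Eq.~(20)]{ChenCA}
for a harmonic trap with equal friction in the two baths. For $T_h=4T_c$, the
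best failure exponent is about $0.0099\,\Gamma$ at half the maximum power, and
it tends to $\Gamma/8$ as the demand vanishes.

For a general profile there is a simple two-sided estimate. In
\eqref{eq:stieltjes}, $1/y$ lies in $[T_c,T_h]$. Also, $\Lambda(\lambda)/\lambda$
is the minimum of $\overline{g_\lambda(T,\theta)}/\lambda$ over $\theta$, and $V$
is the minimum of $\overline{(\sqrt T-\sqrt\theta)^2}$. Hence
\[
\frac{\lambda V}{1-\lambda T_c}\le\Lambda(\lambda)
\le\frac{\lambda V}{1-\lambda T_h}\qquad\text{for }\lambda<1/T_h .
\]
Taking Legendre transforms, we obtain for all $\calP>0$
\begin{equation}\label{eq:twosided}
\frac{\big(\sqrt{\calP}-\sqrt{\calP^*}\big)^2}{T_h}\le\calI(\calP)
\le\frac{\big(\sqrt{\calP}-\sqrt{\calP^*}\big)^2}{T_c}.
\end{equation}
For the sinusoidal profile $T=\overline T+\Delta T\cos(2\pi t/t_f)$ in the linear
response regime, it follows that
$\calI(\calP)=(\sqrt{\calP}-\sqrt{\calP^*})^2/\overline T$ up to a relative error
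$O(\Delta T/\overline T)$, uniformly in $\calP$.

\section{Concluding remarks}

The value $\Gamma\Var(\sqrt T)$ plays the role that capacity plays for a
communication channel. Any smaller positive power can be supplied with
exponentially small risk, and any larger power is obtained only with
exponentially small probability. The function \eqref{eq:Lambda} gives the best
exponent on both sides. Like $\calP^*$, it depends on the temperature only
through the distribution of its values over a period. Anharmonicity,
interactions and aperiodic driving do not improve it.

The protocols that approach these exponents have no prescribed bound on their
stiffness or its rate of change. Under such a bound, (i) and (ii) remain valid,
but we have not determined the optimal exponents. We also do not know whether
the correction of order $\sqrt\tau$ in (ii) can be reduced to order $\log\tau$.

\end{document}
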